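# Asymptotic control of the False Discovery Rate after selection among many analyses: a sharp limit under polynomial α-mixing

Claude

*Autonomous unpublished manuscript*

*Controllo asintotico del False Discovery Rate dopo la scelta tra molte analisi: un limite ottimale sotto α-mixing polinomiale*

**Riassunto:** Si considerano $N$ analisi delle stesse $m$ ipotesi, con p-value congiuntamente α-mixing di ordine $n^{-\gamma}$. Il metodo plug-in, con uno stimatore asintoticamente conservativo, viene applicato a un'analisi scelta dopo aver visto i dati. Se $1/(1+\gamma)<\theta<1$ e la proporzione di ipotesi nulle vere resta lontana da zero, il False Discovery Rate (FDR) delle liste con almeno $m^\theta$ rifiuti è asintoticamente controllato per $\log_2N\le(\kappa-\varepsilon)(\log_2m)^2$, con $\kappa$ esplicita. Un esempio mostra che la costante è ottimale: sopra la soglia il FDR può tendere a 1.

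**Keywords:** Multiple Hypothesis Testing, False Discovery Rate, α-mixing, Selection

## 1. Introduction

Benjamini and Hochberg (1995) proved that their method controls the False Discovery Rate (FDR) of independent tests. Farcomeni (n.d.) states that this method and its plug-in version remain asymptotically valid when the p-values are α-mixing at a rate $n^{-\gamma}$ with $\gamma>3$. There the data choose a threshold for a single list of p-values. In fMRI or micro-array studies, however, each choice of smoothing, normalization or covariates gives another list, and it is tempting to report the one with most rejections.

In this paper we find how far validity extends in this direction. Suppose that $N$ analyses of $m$ hypotheses are jointly α-mixing at rate $n^{-\gamma}$. Suppose also that only lists with at least $m^\theta$ rejections are reported, where $1/(1+\gamma)<\theta<1$. We prove that, in the worst case, the critical number of analyses satisfies

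$$\log_2N\sim\frac\gamma2\min\Big\{\theta^2,\;1-\Big(1+\frac1\gamma\Big)^2(1-\theta)^2\Big\}(\log_2m)^2 .$$

Below this threshold, any selection rule combined with a conservative plug-in estimator is asymptotically valid. Above it, we construct an example in which the FDR of the selected analysis tends to one, although each analysis is valid by itself.

## 2. Background

Let $H_i=1$ if the $i$-th null hypothesis is false and $H_i=0$ otherwise. The labels are not random. There are $m_0$ true and $m_1$ false null hypotheses, and we assume that $a=m_1/m$ stays bounded away from one. Analysis $z\in\{1,\dots,N\}$ gives p-values $p_i(z)$, with $P(p_i(z)\le t)\le t$ whenever $H_i=0$. The other marginal laws are arbitrary. The labels, $N$ and the joint law may all depend on $m$. Logarithms are to base 2, and $\lambda=\log m$.

Call $(p_i(1),\dots,p_i(N))$ the $i$-th row. Let $\alpha(n)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $j$, all events $A$ determined by the rows $i\le j$, and all events $B$ determined by the rows $i\ge j+n$. We assume that

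$$\alpha(n)\le Cn^{-\gamma},\qquad n\ge1, \tag{1}$$

where $C\ge1$ and $\gamma>0$ do not depend on $m$. Put

$$R_z(t)=\sum_i1_{\{p_i(z)\le t\}},\qquad V_z(t)=\sum_i(1-H_i)1_{\{p_i(z)\le t\}}.$$

Fix a level $\rho\in(0,1)$ and an estimator $\widehat a\in[0,1]$. The plug-in method of Genovese and Wasserman (2004), applied to an analysis $\widehat z$, uses the threshold

$$T=\max\{t\in[0,1]:(1-\widehat a)mt\le\rho R_{\widehat z}(t)\}.$$

The Benjamini and Hochberg (BH) method is the case $\widehat a=0$, and the oracle method is the case $\widehat a=a$. We write $R=R_{\widehat z}(T)$ and $\Gamma=V_{\widehat z}(T)/\max(R,1)$, so that the FDR is $E[\Gamma]$.

For a single analysis, asymptotic control under weak dependence is studied by Storey, Taylor and Siegmund (2004), Farcomeni (2007), Wu (2008) and Clarke and Hall (2009). For many analyses, the closest earlier tool is the Fuk–Nagaev inequality for α-mixing sequences (Rio, 2017, Chapter 6). Its bound for an excess of order $m^\theta$ in $V_z(t)$ contains a term of order $m^{1-(1+\gamma)\theta}$. A union bound therefore reaches only $N=o(m^{(1+\gamma)\theta-1})$.

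Maxima of many dependent means are also treated by Hill (2025), and by Chang, Chen and Wu (2024) under much faster α-mixing. Han and Wu (2019) show that α-mixing can hold uniformly in the dimension when β-mixing does not, which makes (1) a natural assumption for large $N$.

## 3. Limits of the Plug-in Method After Selection Under Dependence

Let $c=1+1/\gamma$, and define

$$\kappa(\theta)=\frac\gamma2\min\{\theta^2,\;1-c^2(1-\theta)^2\},\qquad\frac1{1+\gamma}<\theta<1.$$

Put $\kappa(\theta)=0$ for $\theta\le1/(1+\gamma)$. The function $\kappa$ is continuous.

**Theorem 1** *Assume (1), $1/(1+\gamma)<\theta<1$ and $\limsup\lambda^{-2}\log N<\kappa(\theta)$. Then, for every data-dependent $\widehat z$ and every estimator with $\widehat a\le a+o_P(1)$,*

$$\Gamma\,1_{\{R\ge m^\theta\}}\le\rho+o_P(1).$$

*In particular, the FDR is at most $\rho+o(1)$ if $P(R\ge m^\theta)\to1$, or if shorter lists are discarded.*

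**Theorem 2** *Let $\gamma>0$, $0<\theta<1$ and $\liminf\lambda^{-2}\log N>\kappa(\theta)$. There are a constant $C$ and, for all large $m$, p-values satisfying (1) such that:*

*(i) the null p-values are uniform, and the null rows are consecutive terms of a stationary sequence;*

*(ii) $m_1=\lceil m^\theta\rceil$, and every analysis rejects all the false null hypotheses;*

*(iii) if $\widehat z$ maximizes the number of rejections, then $\Gamma\to1$ in probability.*

*This holds for both the BH and the oracle method.*

Note that $\kappa(1/4)>0$ when $\gamma>3$. Under Farcomeni's rate, imposed on the rows, any polynomial number of analyses can thus be searched, provided that at least $m^{1/4}$ rejections are required.

The formula for $\kappa$ changes at $\theta^*=(2\gamma+1)/(2\gamma^2+2\gamma+1)$. For $\theta>\theta^*$, the example places the false rejections in one unbroken run. For $1/(1+\gamma)<\theta<\theta^*$, it spreads them over short, rare bursts whose locations are shared by all the analyses.

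For comparison, let $\beta(n)$ be the supremum over $j$ of the total variation distance between the joint law of the two groups of rows $i\le j$ and $i\ge j+n$ and the product of their laws.

**Theorem 3** *Replace $\alpha(n)$ by $\beta(n)$ in (1). Let $1/(1+\gamma)<\theta<1$ and $\nu=\theta-(1-\theta)/\gamma$. The conclusion of Theorem 1 holds if $\log N=o(m^\nu)$. The conclusion of Theorem 2 holds if $\log N\ge m^{\nu'}$ for some $\nu'>\nu$.*

Table 1 summarizes the results. They are asymptotic, and do not decide what happens exactly at the thresholds.

Table 1: *Number of analyses that can be searched, for mixing rate $n^{-\gamma}$ and at least $m^\theta$ rejections, $1/(1+\gamma)<\theta<1$*

| Setting | $\log N$ |
|---|---|
| α-mixing, union bound | $((1+\gamma)\theta-1+o(1))\log m$ |
| α-mixing, sharp | $(\kappa(\theta)+o(1))\log^2m$ |
| β-mixing, sharp | $m^{\theta-(1-\theta)/\gamma+o(1)}$ |

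## 4. Proof of Validity Below the Threshold

We follow the random set of analyses that have too many small null p-values in a block of tests, and show that this set shrinks as the block grows.

In the next two lemmas, $\mathcal G_1,\dots,\mathcal G_K$ are σ-fields, and $\mathcal G_I$ is generated by those with index in $I$. For every $j$, the α-dependence between $\mathcal G_{[1,j]}$ and $\mathcal G_{[j+2,K]}$ is at most $\delta$. The positive integer $\ell$ satisfies $2^{-\ell}\le\delta$. The first lemma is the stopping argument of Hoffmann-Jørgensen (1974), with a block skipped after each stop as in Bücher (2015).

**Lemma 1** *For intervals $I\subset[1,K]$, let $E_I\in\mathcal G_I$ be events that increase with $I$, with $E_\emptyset=\emptyset$ and $P(E_{[1,K]})\le1/2$. Outside an event of probability at most $3K\delta$, the set $[1,K]$ is the union of at most $\ell$ intervals $I$ on which $E_I$ fails and at most $2\ell$ further points.*

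*Proof.* Put $\sigma_0=-1$. Let $\sigma_{i+1}$ be the least $j$ for which $E_{[\sigma_i+2,j]}$ occurs, or $\infty$ if there is none. Since $\{\sigma_i=j\}\in\mathcal G_{[1,j]}$,

$$P(\sigma_{i+1}<\infty)=\sum_jP(\{\sigma_i=j\}\cap E_{[j+2,K]})\le\tfrac12P(\sigma_i<\infty)+K\delta.$$

Hence $P(\sigma_\ell<\infty)\le2^{-\ell}+2K\delta\le3K\delta$. If $\sigma_\ell=\infty$, remove the points $\sigma_i$ and $\sigma_i+1$ for every finite $\sigma_i$, $i\ge1$. The remaining intervals are as required. ∎

**Lemma 2** *Let $B_j$ be $\mathcal G_j$-measurable subsets of $\{1,\dots,N\}$, and let $s>0$. Suppose that*

$$P(|B_j|>s)\le\frac1{4K},\qquad P(z\in B_j)\le\frac1{4K}\qquad\text{for all }j,z. \tag{2}$$

*Let $D(r)$ be the set of elements that lie in at least $r$ of the $B_j$. Then, for all $z$ and all integers $k\ge1$,*

$$P(z\in D(3\ell))\le3K\delta,\qquad P\big(|D(5\ell^22^k)|>\ell Ks(44kK\delta)^k\big)\le3K\delta.$$

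*Proof.* The first claim is Lemma 1 with $E_I=\{z\in\bigcup_{j\in I}B_j\}$.

For the second we use Grothendieck's inequality (see Pisier, 2012). It states that if a real matrix satisfies $|\sum M_{ij}e_ie'_j|\le1$ for all signs $e_i,e'_j$, then $|\sum M_{ij}\langle u_i,v_j\rangle|\le2$ for all vectors in the unit ball of a Hilbert space.

Let $A,A'$ be random sets with at most $x$ elements and with α-dependence at most $\delta$. Apply the inequality to the matrix $P(A=S,A'=S')-P(A=S)P(A'=S')$, whose signed sums are at most $4\delta$, and to the indicator vectors of $S$ and $S'$. This gives

$$E|A\cap A'|\le\sum_zP(z\in A)P(z\in A')+8\delta x, \tag{3}$$

a version of the Hilbert space covariance inequality of Dehling (1983).

Fix an integer $r\ge3\ell$ and $x>0$. Let $A_j$ consist of the elements whose $r$-th appearance is in $B_j$. Let $A'_j$ consist of those that appear at least $r$ times in $B_{j+2},\dots,B_K$. All these sets lie in $D(r)$, the $A_j$ are disjoint, and $D(2r+1)\subset\bigcup_j(A_j\cap A'_j)$.

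Replace $A_j$ by $\emptyset$ when $|A_1\cup\dots\cup A_j|>x$, and $A'_j$ by $\emptyset$ when $|A'_j|>x$. This changes nothing when $|D(r)|\le x$. The new sets are measurable for $\mathcal G_{[1,j]}$ and $\mathcal G_{[j+2,K]}$ respectively. They satisfy $\sum_j|A_j|\le x$ and, by the first claim, $P(z\in A'_j)\le3K\delta$. Summing (3) over $j$ gives

$$E\big[|D(2r+1)|\,1_{\{|D(r)|\le x\}}\big]\le11K\delta x. \tag{4}$$

Put $r_0=3\ell$, $r_{i+1}=2r_i+1$ and $x_i=Ks(44kK\delta)^i$. By (2), $P(|D(r_0)|>x_0)\le1/4$. By (4) and Markov's inequality,

$$P\big(|D(r_{i+1})|>x_{i+1},\ |D(r_i)|\le x_i\big)\le\frac1{4k}.$$

Thus $P(|D(r_k)|>x_k)\le1/2$.

Now apply Lemma 1, taking $E_I$ to be the event that more than $x_k$ elements each lie in at least $r_k$ of the sets $B_j$, $j\in I$. Outside the exceptional event, each element of $D(\ell r_k+2\ell)$ appears at least $r_k$ times within one of the intervals. Hence $|D(\ell r_k+2\ell)|\le\ell x_k$. Finally, $\ell r_k+2\ell\le5\ell^22^k$. ∎

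**Proposition 1** *Under the assumptions of Theorem 1, fix $\varepsilon\in(0,1)$. Uniformly in $t\in[\varepsilon m^{\theta-1},1]$,*

$$P\Big(\max_zV_z(t)>m_0t+2\varepsilon mt\Big)\le m^{1-(1+\gamma)\theta+o(1)}.$$

*Proof.* Throughout, $m$ is large, and implicit constants depend only on $C,\gamma,\theta,\varepsilon$. Put

$$g=\lceil\sqrt\lambda\,\rceil,\qquad K=2^g,\qquad\bar h=\lceil\lambda/g\rceil,\qquad\omega=\sqrt\lambda\log\lambda.$$

For $0\le h\le\bar h$, divide $[1,K^{\bar h}]$ into consecutive *blocks of level $h$*, of length $K^h$. A block of level $h+1$ has $K$ children of level $h$. Call $i$ a *hit* of $z$ if $i\le m$, $H_i=0$ and $p_i(z)\le t$.

*Step 1: removing the expected hits.* Let $B=2^{\lambda^{3/4}}$, and let $h^*$ be the least level with $L:=K^{h^*}\ge B^2m^{c(1-\theta)}$. Since $c(1-\theta)<1$, we have $L=o(m)$. Also $gh^*=c(1-\theta)\lambda+o(\lambda)$.

Let $S=\sum Y_i$ count the hits of $z$ in a block of level $h^*$, where $Y_i$ is the indicator of a hit. Call the block *heavy* for $z$ if $S>ES+\varepsilon tL$.

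Put $q=\lceil Bm^{(1-\theta)/\gamma}\rceil$, and let $\mathcal F_j$ be generated by the rows up to $j$. The variables $Y_i-E[Y_i|\mathcal F_{i-q}]$ have second moment at most $t$, and are orthogonal at distance $q$ or more. Moreover $E|E[Y_i|\mathcal F_{i-q}]-EY_i|\le2\alpha(q)$. With $\mu=\min(\gamma,1/2)$, it follows that

$$E[S1_{\rm heavy}]\le(1+\varepsilon^{-1})E|S-ES|\le(1+\varepsilon^{-1})\big(\sqrt{2qtL}+2L\alpha(q)\big)=O(B^{-\mu})\,tL. \tag{5}$$

The blocks that are not heavy contain at most $m_0t+\varepsilon t(m+L)$ hits. So if $V_z(t)>m_0t+2\varepsilon mt$, at least $\varepsilon mt/2$ hits of $z$ lie in heavy blocks.

*Step 2: making the hits regular.* We thin these hits by a pigeonhole argument familiar from Bourgain (2010). For $h=0,1,\dots,\bar h-1$ in turn, classify the occupied blocks of level $h+1$ by the integer part of the logarithm of their number of occupied children. Keep the class with most hits, say $k_h\in\{0,\dots,g\}$. Then keep exactly $2^{k_h}$ occupied children in each of its blocks.

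At each stage all occupied children carry equally many hits, so a stage loses a factor of at most $2(g+1)$. Writing $v_h=k_0+\dots+k_{h-1}$, we obtain

$$v_{\bar h}\ge\log(\varepsilon mt/2)-\bar h\log(2g+2)=\log(mt)-O(\omega)\ge\theta\lambda-O(\omega). \tag{6}$$

There are at most $(g+1)^{\bar h}=m^{o(1)}$ sequences $(k_h)$. Fix one that satisfies the first inequality in (6).

For each block $J$ we define a set $A_J$ of analyses, determined by the rows in $J$. At level 0, $A_{\{i\}}$ consists of those with a hit at $i$. At level $h+1$, $A_J$ consists of those that belong to $A_{J'}$ for at least $2^{k_h}$ children $J'$. At level $h^*$ we require in addition that $J$ be heavy for $z$. It suffices to bound the probability that the set attached to the top block is nonempty.

*Step 3: classifying the levels.* Put $u_h=\log t+\sum_{j<h}(g-k_j)$. This is nondecreasing in $h$, and $u_{\bar h}\le O(\omega)$ by (6).

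If $J$ has level $h$ and $z\in A_J$, then $J$ contains at least $2^{v_h}$ hits of $z$. When $h\ge h^*$, it contains that many in heavy blocks. By Markov's inequality and (5), $P(z\in A_J)\le2^{u_h}$ at every level, and $P(z\in A_J)\le O(B^{-\mu})2^{u_h}$ for $h\ge h^*$.

Call a level *open* if $P(z\in A_J)\le1/(4K)$ for all its blocks and all $z$. Since $\omega=o(\lambda^{3/4})$,

$$h\text{ is open whenever }h\ge h^*\text{ or }u_h\le-g-2. \tag{7}$$

Put $\ell=\lceil\gamma\lambda\rceil$ and $e=\lceil\log(5\ell^2)\rceil$. Call a level $h<\bar h$ *rich* if $k_h>e$. The other levels contribute $O(\omega)$ to $\sum k_h$, so rich levels exist. Call two successive rich levels $h<h'$ *linked* if $h'\le(1+\gamma)h-2$. Let $h_1$ be the lowest rich level from which all successive rich levels are linked.

*Step 4: the constant $\kappa$.* Define $Q(h)=\gamma g\sum_{j\ge h}jk_j$. We claim that there is a rich and open level $h_2\ge h_1$ with

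$$Q(h_2)\ge\kappa(\theta)\lambda^2-o(\lambda^2). \tag{8}$$

Since $k_j\le g$, the sum $Q(h)$ is smallest, for a given $w=\sum_{j\ge h}k_j$, when the lowest levels are filled first. Hence

$$Q(h)\ge\gamma\big(ghw+w^2/2\big)-O(\lambda\omega). \tag{9}$$

Suppose first that $h_1$ is open, and take $h_2=h_1$. Let $x=gh_0$, where $h_0$ is the preceding rich level, or $x=0$ if there is none. The absence of a link gives $gh_1\ge(1+\gamma)x-2g$. Also $v_{h_1}\le x+O(\omega)$. So $w=\sum_{j\ge h_1}k_j$ satisfies

$$\theta\lambda-x-O(\omega)\le w\le g(\bar h-h_1)\le\lambda-(1+\gamma)x+O(\omega).$$

Thus $y=\gamma x/\lambda$ lies in $[0,1-\theta+o(1)]$. In particular the lower bound on $w$ is positive, because $(1-\theta)/\gamma<\theta$. Substituting in (9),

$$Q(h_1)\ge\frac\gamma2\big\{(\theta+y)^2-c^2y^2\big\}\lambda^2-O(\lambda\omega).$$

The expression in braces is concave in $y$, since $c>1$. Its values at $0$ and $1-\theta$ are the two terms in the definition of $\kappa$, which gives (8).

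Suppose next that $h_1$ is not open. By (7), $h_1<h^*$ and

$$\sum_{j\ge h_1}(g-k_j)=u_{\bar h}-u_{h_1}\le O(\omega).$$

Hence $\sum_{j\ge h^*}k_j\ge\lambda-gh^*-O(\omega)$, and (9) gives

$$Q(h^*)\ge\frac\gamma2\{1-c^2(1-\theta)^2\}\lambda^2-o(\lambda^2).$$

Let $h_2$ be the first rich level at or above $h^*$. It exists because $\lambda-gh^*$ is of order $\lambda$. It is open by (7), and $Q(h_2)=Q(h^*)-O(\lambda\omega)$. This proves (8).

*Step 5: shrinking the sets.* The children of a block of level $h+1$ satisfy the standing assumptions of the lemmas with $\delta_h=CK^{-\gamma h}\ge2^{-\ell}$. At level $h_2$, their sets satisfy (2) with $s=N$.

Suppose that (2) holds, with some $s$, for all blocks of a rich level $h$. Apply Lemma 2 with $k=k_h-e$. Each block $J$ of level $h+1$ then satisfies

$$P(z\in A_J)\le3K\delta_h,\qquad P(|A_J|>s\Delta_h)\le3K\delta_h, \tag{10}$$

where $\Delta_h=\ell K(44kK\delta_h)^k$. Since $k\le g$ and $gh\le\lambda$,

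$$\log\Delta_h=-\gamma ghk_h+O(\lambda\log\lambda).$$

Let $h'$ be the next rich level. The set of a block of level $h'$ lies in the union of the sets of its $K^{h'-h-1}$ sub-blocks of level $h+1$. Since $h$ and $h'$ are linked,

$$K^{h'-h-1}\cdot3K\delta_h\le3CK^{-2}\le\frac1{4K}.$$

So (2) holds at level $h'$, with $s$ replaced by $K^{h'-h-1}s\Delta_h$.

Continue up to the last rich level $h_3$. There are $O(\sqrt\lambda)$ steps, and the factors $K^{h'-h-1}$ have product at most $K^{\bar h}=2^{O(\lambda)}$. The final size bound in (10) therefore has logarithm at most

$$\log N-Q(h_2)+O(\lambda\omega),$$

which is negative by (8). Thus each block of level $h_3+1$ has a nonempty set with probability at most $3K\delta_{h_3}$. The top block has a nonempty set with probability at most $3CK^{\bar h-(1+\gamma)h_3}$. By (6), $gh_3\ge\theta\lambda-O(\omega)$, so this is at most $m^{1-(1+\gamma)\theta+o(1)}$. Summing over the sequences $(k_h)$ completes the proof. ∎

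*Proof of Theorem 1.* Apply Proposition 1 at the $O(\lambda)$ distinct points $\min\{1,\varepsilon m^{\theta-1}(1+\varepsilon)^j\}$, $j\ge0$. Since $V_z$ is nondecreasing, with probability tending to one

$$V_z(t)\le(1-a+5\varepsilon)mt+3\varepsilon m^\theta\qquad\text{for all }z\text{ and all }t\in[0,1]. \tag{11}$$

On this event, if $R\ge m^\theta$ and $\widehat a<1$, the definition of $T$ gives

$$\Gamma\le\rho\,\frac{1-a+5\varepsilon}{1-\widehat a}+3\varepsilon.$$

The result follows because $\widehat a\le a+o_P(1)$, $a$ is bounded away from one, and $\varepsilon$ is arbitrary. The statement on the FDR follows from $\Gamma\le1$. ∎

## 5. An Example Above the Threshold

We first build a sequence that is very weakly dependent, but has long runs of small values in a few coordinates.

**Lemma 3** *Let $\gamma'>\gamma>0$. There is a constant $C_1=C_1(\gamma,\gamma')$ such that, for all $N$, $b\ge1$ and $\tau\in(0,1)$, there is a stationary sequence of vectors $U_k=(U_k(z))_{z\le N}$, $k\in\mathbb Z$, with uniform coordinates and $\alpha_U(n)\le C_1(bn)^{-\gamma}$. For every $M\ge1$ it satisfies*

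$$P\big(U_1(z),\dots,U_M(z)\le\tau\text{ for some }z\big)\ge1-\exp\big(-N\tau2^{-\varphi(M)}/C_1\big),$$

*where $\varphi(x)=\frac{\gamma'}2\{\log^2(4bx)-\log^2(4b)\}$.*

*Proof.* On $[1,\infty)$ the function $\varphi$ is increasing and concave, and $\varphi(x)\ge\frac{\gamma'}2\log^2x$. So $Z=\sum_{j\ge1}2^{-\varphi(j)}$ is bounded in terms of $\gamma'$. Put

$$W(j)=-\ln(1-\tau)\,2^{-\varphi(j)}/Z,\qquad w(j)=W(j)-W(j+1).$$

Independently for each $z$, take a Poisson process of finite integer intervals, giving intensity $w(j)$ to each interval with $j$ points. The number of intervals covering a point has mean $\sum_jW(j)=-\ln(1-\tau)$, so the point is covered with probability $\tau$.

Given the intervals, draw the $U_k(z)$ independently. Each is uniform on $[0,\tau]$ if $k$ is covered in process $z$, and uniform on $(\tau,1]$ otherwise. The sequence is stationary with uniform coordinates. The number of intervals with left end 1 and at least $M$ points, over all $z$, is Poisson with mean $NW(M)$. This gives the probability bound.

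To bound $\alpha_U(n)$, let $P_{z,j}$ count the intervals of process $z$ that contain $0$ and have left end $1-j$. Let $P'_{z,k}$ count those that contain $n$ and have right end $n+k-1$. These counts have means $W(j)$ and $W(k)$. The past $(U_i)_{i\le0}$ is a function of $P$ and further randomness, and the future $(U_i)_{i\ge n}$ is a function of $P'$ and further randomness. The two further sources are independent of each other and of $(P,P')$. So it suffices to bound the maximal correlation between $P$ and $P'$.

Their correlation matrix $\Lambda$ is block diagonal in $z$, and each block has entries

$$\Lambda_{jk}=\frac{w(l)}{\sqrt{W(j)W(k)}},\qquad l=j+k+n-1.$$

The maximal correlation is at most the operator norm $\|\Lambda\|$. This is the usual Fock space argument (see Last and Penrose, 2011), which we recall. For finitely supported $f$, put

$$\mathcal E(f)=\prod_{z,j}\Big(1+\frac{f_{z,j}}{\sqrt{W(j)}}\Big)^{P_{z,j}}\exp\Big(-f_{z,j}\sqrt{W(j)}\Big),$$

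and define $\mathcal E'(f')$ in the same way from $P'$. By uniqueness of generating functions, these variables span dense subspaces of $L^2(\sigma(P))$ and $L^2(\sigma(P'))$. They have mean one. Within either family the mean of a product is $\exp\langle f,\tilde f\rangle$, while $E[\mathcal E(f)\mathcal E'(f')]=\exp\langle f,\Lambda f'\rangle$.

For a finite sum $F=\sum_ic_i\mathcal E(f_i)$, put $F_k=\sum_ic_if_i^{\otimes k}$, and use the same notation for a finite sum $F'$ from the second family. Then

$$\operatorname{Var}F=\sum_{k\ge1}\frac{\|F_k\|^2}{k!},\qquad\operatorname{Cov}(F,F')=\sum_{k\ge1}\frac{\langle F_k,\Lambda^{\otimes k}F'_k\rangle}{k!}.$$

The Cauchy–Schwarz inequality gives the assertion when $\|\Lambda\|\le1$, and otherwise it is trivial.

It remains to estimate $\Lambda$. Concavity gives $w(l)\le W(l)\gamma'\log(4bl)/l$ and $\varphi(j)+\varphi(k)\le2\varphi(l/2)$. Also $\varphi(l)-\varphi(l/2)\ge\gamma'\log(bl)$. Hence

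$$\Lambda_{jk}\le\gamma'\,\frac{\log(4bl)}l\,(bl)^{-\gamma'}\le C_2\,l^{-1}(bl)^{-\gamma},$$

with $C_2=C_2(\gamma,\gamma')$. Each $l>n$ arises from at most $l$ pairs $(j,k)$. Bounding the norm of one block by its Hilbert–Schmidt norm, we get

$$\|\Lambda\|^2\le C_2^2\,b^{-2\gamma}\sum_{l>n}l^{-1-2\gamma}\le\frac{C_2^2}{2\gamma}(bn)^{-2\gamma}.\qquad∎$$

*Proof of Theorem 2.* By continuity, choose $\theta'$ with $\max\{\theta,1/(1+\gamma)\}<\theta'<1$, and $\gamma'>\gamma$, such that

$$(\gamma'/\gamma)\,\kappa(\theta')<\liminf\lambda^{-2}\log N. \tag{12}$$

Put $r=\lceil m^{\theta'}\rceil$. If the minimum defining $\kappa(\theta')$ is attained by its first term, take $q=1$. Otherwise take $q=\lfloor(m/(8r))^{1/\gamma}\rfloor$. In both cases $q=o(r)$. Let $U$ be given by Lemma 3, with $b=q^{1+\gamma}$ and $\tau=\rho/m$.

*Construction.* Independently of $U$ and of each other, let the sites $i\in\mathbb Z$ be *starts* with probability $1/b$. Attach the vectors $U_k$ to the successive starts. Let $X_i$ be the vector attached to $i$, or a blank symbol if $i$ is not a start. The sequence $X$ is stationary.

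Call $i$ *active* if there is a start in $(i-q,i]$. This has probability $d=1-(1-1/b)^q$, and $q^{-\gamma}/2\le d\le q^{-\gamma}$. At an active site put $p_i(z)=d\,U_k(z)$, where $U_k$ is attached to the latest start at or before $i$. At the other sites, draw the p-values independently and uniformly on $(d,1]$. The rows are stationary and their coordinates are uniform.

Use the rows $1,\dots,m_0$ for the true null hypotheses. Give the last $m_1=\lceil m^\theta\rceil$ hypotheses independent p-values, uniform on $[0,\rho/m]$. Both methods reject every p-value that is at most $\rho/m$, so (i) and (ii) hold.

*Mixing.* Let $A$ be determined by $(X_i)_{i\le j}$ and $A'$ by $(X_i)_{i\ge j+n}$, and condition on the positions of all the starts. Since $U$ is stationary, the conditional probability of $A$ depends only on the starts up to $j$. Likewise, that of $A'$ depends only on the starts from $j+n$ on. These two conditional probabilities are therefore independent.

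The conditional covariance of $1_A$ and $1_{A'}$ is at most $\alpha_U(1+G)$ in absolute value, where $G\sim\mathrm{Bin}(n-1,1/b)$ counts the starts in between. For an integer $k\ge\gamma$,

$$E(1+G)^{-k}\le k!\,E\frac1{(G+1)\cdots(G+k)}\le k!\,(b/n)^k.$$

By Jensen's inequality, $\alpha_X(n)\le C_1b^{-\gamma}E(1+G)^{-\gamma}\le C_3\max(b,n)^{-\gamma}$, with $C_3=C_3(\gamma,\gamma')$.

The independent auxiliary variables do not increase the mixing coefficients. For $n\ge2q$ the rows thus satisfy $\alpha(n)\le\alpha_X(n-q+1)\le C_32^\gamma n^{-\gamma}$.

For $n<2q$, recompute the rows after $j$ with all the starts up to $j$ erased. This changes them with probability at most $q/b=q^{-\gamma}$. Hence

$$\alpha(n)\le\alpha_X(1)+q^{-\gamma}\le(C_3+1)2^\gamma n^{-\gamma}.$$

This proves (1).

*False rejections.* Put $n_0=\lceil4rq^\gamma\rceil$, which is at most $m_0$ for large $m$. The number of active sites in $[1,n_0]$ has mean between $2r$ and $5r$, and variance at most $10qr=o(r^2)$. So it is at least $r$ with probability tending to one.

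These sites use the vectors attached to the starts in $(1-q,n_0]$. Since $n_0/b\ge4r/q\to\infty$, there are at most $M=\lceil4n_0/b\rceil$ such starts with probability tending to one.

For the first choice of $q$, we have $\log n_0=\theta'\lambda+O(1)$ and $b=1$. For the second, $\log n_0=\lambda+O(1)$ and $\log b=c(1-\theta')\lambda+O(1)$. In either case,

$$\varphi(M)=\frac{\gamma'}2(\log^2n_0-\log^2b)+O(\lambda)=\frac{\gamma'}\gamma\kappa(\theta')\lambda^2+O(\lambda).$$

By (12), $N\tau2^{-\varphi(M)}\to\infty$. Apply Lemma 3 conditionally on the starts. With probability tending to one, some analysis has at least $r$ null p-values that are at most $\rho/m$. The selected analysis then has $R\ge r$, and so $\Gamma\ge1-m_1/r\to1$. ∎

## 6. The Case of β-mixing

*Proof of Theorem 3.* Suppose that $\log N=o(m^\nu)$. Put $q=\lceil Bm^{(1-\theta)/\gamma}\rceil$, where now $B\to\infty$ so slowly that $q(\log N+\lambda)=o(m^\theta)$. Divide the rows into blocks of length $q$.

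By the coupling lemma of Berbee (1979), the blocks can be replaced by copies with the same laws, so that the odd blocks are independent, the even blocks are independent, and each block is changed with probability at most $\beta(q)$. The expected number of changed rows is at most $Cmq^{-\gamma}=o(m^\theta)$.

For the new array and $t\ge\varepsilon m^{\theta-1}$, Bernstein's inequality for the odd and the even blocks gives

$$P(V_z(t)>m_0t+2\varepsilon mt)\le2\exp\big(-\varepsilon^3m^\theta/(3q)\big).$$

A union bound over $z$ and the grid used for Theorem 1 gives (11) for the new array. For the original array it holds up to a uniform $o_P(m^\theta)$, and the conclusion follows as before.

Suppose next that $\log N\ge m^{\nu'}$. Choose $\theta'\in(\theta,1)$ with $\theta'-(1-\theta')/\gamma<\nu'$. Repeat the construction of Section 5 with the second choice of $q$, taking all the $U_k(z)$ independent and uniform.

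The $X_i$ are then independent, so $\beta(n)=0$ for $n\ge q$. Erasing starts as above gives $\beta(n)\le2q^{-\gamma}$ for $n<q$. Some analysis has $M$ given values all at most $\tau$ with probability at least $1-\exp(-N\tau^M)$. This tends to one, since $M\log(1/\tau)=O(\lambda r/q)=o(m^{\nu'})$. The rest of the argument is unchanged. ∎

## References

Benjamini Y. and Hochberg Y. (1995) Controlling the false discovery rate: a practical and powerful approach to multiple testing, *Journal of the Royal Statistical Society B*, 57, 289–300.

Berbee H. (1979) *Random Walks with Stationary Increments and Renewal Theory*, Mathematical Centre Tracts, 112, Amsterdam.

Bourgain J. (2010) The discretized sum-product and projection theorems, *Journal d'Analyse Mathématique*, 112, 193–236.

Bücher A. (2015) A note on weak convergence of the sequential multivariate empirical process under strong mixing, *Journal of Theoretical Probability*, 28, 1028–1037.

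Chang J., Chen X. and Wu M. (2024) Central limit theorems for high dimensional dependent data, *Bernoulli*, 30, 712–742.

Clarke S. and Hall P. (2009) Robustness of multiple testing procedures against dependence, *Annals of Statistics*, 37, 332–358.

Dehling H. (1983) Limit theorems for sums of weakly dependent Banach space valued random variables, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 63, 393–432.

Farcomeni A. (n.d.) *Asymptotic control of the False Discovery Rate under Dependence*, Università "La Sapienza", Roma.

Farcomeni A. (2007) Some results on the control of the false discovery rate under dependence, *Scandinavian Journal of Statistics*, 34, 275–297.

Genovese C. and Wasserman L. (2004) A stochastic process approach to false discovery control, *Annals of Statistics*, 32, 1035–1061.

Han F. and Wu W.B. (2019) Probability inequalities for high dimensional time series under a triangular array framework, arXiv:1907.06577.

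Hill J.B. (2025) Max-laws of large numbers for weakly dependent high dimensional arrays with applications, arXiv:2505.22423.

Hoffmann-Jørgensen J. (1974) Sums of independent Banach space valued random variables, *Studia Mathematica*, 52, 159–186.

Last G. and Penrose M.D. (2011) Poisson process Fock space representation, chaos expansion and covariance inequalities, *Probability Theory and Related Fields*, 150, 663–690.

Pisier G. (2012) Grothendieck's theorem, past and present, *Bulletin of the American Mathematical Society*, 49, 237–323.

Rio E. (2017) *Asymptotic Theory of Weakly Dependent Random Processes*, Springer.

Storey J.D., Taylor J.E. and Siegmund D. (2004) Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach, *Journal of the Royal Statistical Society B*, 66, 187–205.

Wu W.B. (2008) On false discovery control under dependence, *Annals of Statistics*, 36, 364–380.
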